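# Expedient Learning and the Discovery of Rare Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long absolutely expedient and monotone learning rules need to find a best strategy which they initially almost never play. The decision maker has finitely many strategies, i.i.d. payoffs in $[0,1]$ and unrestricted memory, and he always gives every strategy positive probability. His best strategies lie in a set of initial probability $\varepsilon$. A monotone rule needs at least $q/\varepsilon$ periods to play one of them with probability $q\in(0,1)$. If the strategies outside the set do not all have the same expected payoff, the fastest absolutely expedient rules need $(1+o(1))\log(1/\varepsilon)/C$ periods, as $\varepsilon\to0$ with everything else fixed. We determine $C$. For binary payoffs it is a value of Shannon's capacity-cost function for the channel from these other strategies to their payoffs. We also give a choice problem with $m$ binary attributes which an absolutely expedient rule solves approximately in $O(m^2)$ periods, whereas monotone rules need exponentially many.

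## 1 Introduction

People who learn from experience usually begin with habits. A consumer moves between a few brands, and a firm between a few production methods. Other alternatives exist but are hardly ever tried, and one of them may be the best. To judge a learning rule we should therefore know how quickly it brings neglected alternatives into use.

Börgers, Morales and Sarin (2001, 2004), henceforth BMS, study two properties of learning rules. A rule is *absolutely expedient* if expected payoff rises, on average, from each period to the next in every non-trivial environment. It is *monotone* if the same is true of the probability of the best strategies. BMS show that monotone rules are absolutely expedient. They also show that the converse fails, because an absolutely expedient rule may treat two strategies as similar and reinforce one when the other succeeds. Their analysis does not say whether this freedom is of any use.

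BMS also distinguish between recognising a good strategy which is being played and discovering one which is not. They set the second task aside by assuming that all strategies have positive probability. In this paper we keep their assumption, but let the probability $\varepsilon$ of a set of "rare" strategies be small. We ask how long discovery takes, and we find that this is where similarity matters.

An unconstrained decision maker would simply try the rare strategies. An expedient one cannot, because they might be bad. Indeed, BMS show that his probabilities must not move in expectation when all strategies are equally good. This suggests that he has to wait about $1/\varepsilon$ periods, until he plays a rare strategy by accident. For monotone rules we prove that this is so, in every environment and whatever their memory.

For absolutely expedient rules it is false, provided that the other, "familiar" strategies differ in expected payoff. The decision maker can then stake the probability of the rare strategies on a bet about the familiar ones. He raises this probability when a good familiar strategy succeeds or a bad one fails, and lowers it otherwise. The bet would be fair if all strategies were equally good. As they are not, the stake grows exponentially, although the rare strategies are never played.

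Our main result, Corollary 1, gives the exact rate. As $\varepsilon\to0$, the time needed to play a rare best strategy with probability $q$ is asymptotically
$$\frac{\log(1/\varepsilon)}{C(c_0/q)} .$$
Here $c_0>0$ is the amount by which the decision maker's initial mixture of familiar strategies falls short of the best familiar strategy. For binary payoffs, $C(y)$ is the largest mutual information between strategy and payoff among mixtures of familiar strategies whose shortfall is at most $y$. For general payoffs it is a variant of this quantity. The lower bound holds even for rules tailored to the environment, and it is attained by rules which do not depend on the environment.

One consequence is that mistakes speed up discovery. The bet requires the decision maker to go on playing a strategy which he knows to be inferior. Expediency allows him to maintain his initial average shortfall, but not to increase it. Among decision makers with the same familiar strategies, one who starts with a larger shortfall can therefore find the best strategy sooner.

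Section 2 describes the model, and Section 3 deals with monotone rules. Section 4 introduces the bet, and Section 5 the function $C$. Sections 6 and 7 prove the lower and upper bounds. Section 8 shows that the gap between the two properties also appears when the initial state is uniform and the strategy set is large. We review earlier work in Section 9 and end with open questions in Section 10.

## 2 A Model of Learning

The strategy set is $S=\{1,\dots,n\}$. We write $\Delta(S)$ for the set of mixed strategies, $\Delta^\circ(S)$ for those with full support, and $e_j$ for the point mass at $j$. An *environment* assigns to each strategy $j$ a payoff distribution $\mu_j$ on $[0,1]$, with mean $\pi_j$. The set of strategies with the highest mean is $S^*$. Logarithms are natural.

A *local rule* at $\sigma\in\Delta^\circ(S)$ is a function $L:S\times[0,1]\to\Delta(S)$ which is continuous in its second argument. A decision maker who draws $j$ from $\sigma$ and receives payoff $x$ moves to $L(j,x)$. The expected changes in the probability of $i$ and in expected payoff are
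$$f_i=\sum_j\sigma_j\int L(j,x)(i)\,d\mu_j(x)-\sigma_i\qquad\text{and}\qquad g=\sum_i f_i\pi_i .$$

**Definition 1** *A local rule is* absolutely expedient *if $g>0$ in all environments with $S^*\ne S$. It is* monotone *if $\sum_{i\in S^*}f_i>0$ in all such environments. It is* unbiased *if $f=0$ in all environments with $S^*=S$.*

We use the following results of BMS (2001, Lemma 1, Propositions 1 and 4, and Corollary 1).

**Lemma 1** *(i) Monotone rules are absolutely expedient, and absolutely expedient rules are unbiased.*

*(ii) A local rule is unbiased if and only if $L(j,x)$ is affine in $x$ for every $j$, and $\sum_j\sigma_jL(j,x)=\sigma$ for every $x$.*

*(iii) If a local rule is monotone and $j\neq i$, then $L(j,x)(i)$ is non-increasing in $x$.*

The standard monotone rule is that of Cross (1973). With step size $\alpha\in(0,1)$ it is
$$L^\alpha(j,x)=\sigma+\alpha x(e_j-\sigma).$$
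It has $g=\alpha\operatorname{Var}_\sigma(\pi)$, where $\operatorname{Var}_\sigma(\pi)=\sum_j\sigma_j(\pi_j-\sigma\cdot\pi)^2$.

We follow the decision maker through periods $t=1,2,\dots$ in a fixed environment. Each time he plays $j$ he receives a fresh, independent draw from $\mu_j$. A *history* lists his past strategies and payoffs.

**Definition 2** *A* global rule *assigns to every history $h$, in a measurable way, a mixed strategy $\sigma^h\in\Delta^\circ(S)$. It is absolutely expedient (monotone, unbiased) if for every $h$ the map $(j,x)\mapsto\sigma^{(h,j,x)}$ is a local rule at $\sigma^h$ with that property.*

We require full support at all dates because Definition 1 applies only there. Unlike BMS in their global model, we do not require memory to be a finite-dimensional variable which is updated continuously. We write $\sigma(t)$ for the mixed strategy in period $t$, and $\mathbb E_t$ for expectation conditional on everything that happened before period $t$.

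It will be convenient to let the decision maker toss a coin once. This does not enlarge the model.

**Remark 1** *Suppose that, at a date determined by the history, the decision maker privately tosses a coin and replaces $\sigma$ by one of two elements of $\Delta^\circ(S)$, with expected value $\sigma$. If all the local rules which he uses are absolutely expedient, then some absolutely expedient global rule generates the same distribution of play in every environment.*

To see this, consider a history $h$ after the toss. Let $w_v$ be the conditional probability of coin outcome $v$ given $h$. It is proportional to the prior probability of $v$ times the product of the probabilities with which the strategies in $h$ were chosen under $v$. Hence it does not depend on the environment. Let $\sigma^v$ and $L^v$ be the mixed strategy and local rule used at $h$ after outcome $v$, and put $\sigma^h=\sum_vw_v\sigma^v$. Bayes' rule gives $\sigma^h_j\,\sigma^{(h,j,x)}=\sum_vw_v\sigma^v_jL^v(j,x)$. Thus $g$ at $h$ is an average of the two values of $g$. Before the toss nothing changes.

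We now describe the discovery problem. Partition $S$ into a non-empty set $F$ of *familiar* strategies and a non-empty set $R$ of *rare* strategies. Every $\sigma\in\Delta^\circ(S)$ can be written uniquely as
$$\sigma=(1-r)\rho+r\nu,\qquad r\in(0,1),\quad\rho\in\Delta^\circ(F),\quad\nu\in\Delta^\circ(R).$$
Fix $\rho^0\in\Delta^\circ(F)$ and $\nu^0\in\Delta^\circ(R)$. The initial state will be
$$\sigma^\varepsilon=(1-\varepsilon)\rho^0+\varepsilon\nu^0 .$$
We put $\ell=\log(1/\varepsilon)$. Limits are taken as $\varepsilon\to0$, with $F$, $R$, $\rho^0$, $\nu^0$ and the environment fixed.

**Definition 3** *Let $S^*\subseteq R$ and $q\in(0,1)$. The* discovery time *$T_{\rm exp}(\varepsilon,q)$ is the smallest $t$ such that some absolutely expedient global rule with initial state $\sigma^\varepsilon$ plays a strategy in $S^*$ in period $t$ with probability at least $q$. The times $T_{\rm mon}$ and $T_{\rm unb}$ are defined in the same way for monotone and for unbiased rules.*

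The rule in this definition may be chosen with the true environment in mind. It must nevertheless have the required property in all environments.

## 3 Monotone Rules

Let $\tau_i$ be the first period in which strategy $i$ is played.

**Proposition 1** *For every monotone global rule, every environment and every strategy $i$, the probability $\mathbb P(\tau_i=t)$ is non-increasing in $t$. In particular, $\mathbb P(\tau_i\le T)\le T\sigma_i(1)$ for all $T$.*

**Proof:** Put $Z_t=\sigma_i(t)\mathbf 1\{\tau_i\ge t\}$, so that $\mathbb P(\tau_i=t)=\mathbb EZ_t$. Consider a history before period $t$ in which $i$ has not been played, with mixed strategy $\sigma$ and local rule $L$. By parts (iii) and (ii) of Lemma 1,
$$\mathbb E_tZ_{t+1}=\sum_{j\ne i}\sigma_j\int L(j,x)(i)\,d\mu_j\le\sum_{j\ne i}\sigma_jL(j,0)(i)\le\sigma_i=Z_t .$$
At all other histories $Z_t=Z_{t+1}=0$. Taking expectations gives the result.

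Q.E.D.

Summing over $i\in R$, we obtain $T_{\rm mon}(\varepsilon,q)\ge q/\varepsilon$.

A decision maker who draws from his initial mixed strategy for ever tries $i$ by period $T$ with probability $1-(1-\sigma_i(1))^T$. This is close to $T\sigma_i(1)$ when that number is small. In this sense a monotone rule does no better than blind search, however strongly its experience points to an untried strategy.

## 4 An Example

The following local rule is the main ingredient of our construction.

**Example 1** *Let $\sigma=(1-r)\rho+r\nu$ and $a,b\in\Delta(F)$. Define*
$$\psi_j(x)=\frac{(1-x)a_j+xb_j}{\rho_j}\quad\text{for }j\in F,\qquad\psi_j(x)=1\quad\text{for }j\in R,$$
$$Y(j,x)=\big(1-r\psi_j(x)\big)\rho+r\psi_j(x)\,\nu .$$
*The* betting rule *with parameters $(a,b,K)$ is $L=(1-K)Y+KL^{1/2}$.*

In words, $Y$ multiplies the probability of every rare strategy by $\psi_j(x)$, and leaves relative probabilities within $F$ and within $R$ alone. One can think of $a$ and $b$ as guesses about which familiar strategy was played, given that the payoff was 0 or 1 respectively. The stake $r$ is placed on these guesses at the odds $1/\rho_j$.

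By itself $Y$ is not absolutely expedient, since the rare strategies may be bad. A small admixture of Cross' rule repairs this.

**Lemma 2** *Let $\rho_{\min}=\min_{j\in F}\rho_j$. If $\sqrt{2r/\rho_{\min}}<K<1$, then the betting rule takes values in $\Delta^\circ(S)$ and is absolutely expedient.*

**Proof:** We have $0\le r\psi_j(x)\le r/\rho_{\min}<1$. So $Y$ takes values in $\Delta(S)$, and $L$ takes values in $\Delta^\circ(S)$.

Fix any environment, and put $v=\operatorname{Var}_\rho(\pi)$ and $D=(\nu-\rho)\cdot\pi$. Because $Y(j,x)-\sigma=r(\psi_j(x)-1)(\nu-\rho)$, the expected payoff change under $Y$ is
$$g_Y=r(1-r)\,D\,(b-a)\cdot\pi .$$
The entries of $b-a$ sum to zero, and their squares sum to at most 2. The Cauchy–Schwarz inequality therefore gives
$$|(b-a)\cdot\pi|=\Big|\sum_{j\in F}(b_j-a_j)(\pi_j-\rho\cdot\pi)\Big|\le\sqrt{2v/\rho_{\min}} .$$
Decomposing the variance over $F$ and $R$, we also have
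$$\operatorname{Var}_\sigma(\pi)\ge(1-r)(v+rD^2)\ge2(1-r)\sqrt{rv}\,|D| .$$
Hence $|g_Y|\le\frac12\sqrt{2r/\rho_{\min}}\operatorname{Var}_\sigma(\pi)$, and
$$g=(1-K)g_Y+\tfrac K2\operatorname{Var}_\sigma(\pi)\ge\tfrac12\Big(K-\sqrt{2r/\rho_{\min}}\Big)\operatorname{Var}_\sigma(\pi).$$
This is positive whenever $S^*\neq S$.

Q.E.D.

For an illustration take $F=\{1,2\}$, $R=\{3\}$, $\rho=(\frac12,\frac12)$, $a=e_2$ and $b=e_1$. Then $\psi_1(x)=2x$ and $\psi_2(x)=2(1-x)$. For small $K$ a higher payoff from strategy 1 raises the probability of strategy 3, so the rule treats them as similar in the sense of BMS. If strategy 1 always pays 1 and strategy 2 always pays 0, then $Y$ doubles $r$ whichever of the two is played. The correction $K$ need only be of order $\sqrt r$.

This suggests that strategy 3 will be tried after about $\log_2(1/\varepsilon)$ periods. Whether it really resembles strategy 1 plays no role.

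## 5 Capacity

We now ask how fast a stake can grow. For $\rho\in\Delta(F)$ and $a,b\in\Delta^\circ(F)$ let
$$G(\rho,a,b)=\sum_{j\in F}\rho_j\int\log\frac{(1-x)a_j+xb_j}{\rho_j}\,d\mu_j(x),$$
where terms with $\rho_j=0$ are zero. This is the expected value of $\log\psi_j(x)$ when $j$ is drawn from $\rho$.

Let $\pi^+=\max_{j\in F}\pi_j$. We call $c(\rho)=\pi^+-\rho\cdot\pi$ the *cost* of $\rho$, and put $c_0=c(\rho^0)$. Note that $c_0>0$ unless all familiar strategies have the same expected payoff.

**Definition 4** *The* information rate *of $\rho\in\Delta(F)$ and the* capacity *at cost $y\in[0,\infty]$ are*
$$I(\rho)=\sup_{a,b\in\Delta^\circ(F)}G(\rho,a,b),\qquad C(y)=\sup\{I(\rho):\rho\in\Delta(F),\ c(\rho)\le y\}.$$

Both depend only on the payoff distributions of the familiar strategies. Write $H(p)=-p\log p-(1-p)\log(1-p)$.

**Lemma 3** *(i) $I$ is concave and continuous, and $0\le I\le\log2$.*

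*(ii) $C$ is non-decreasing, and it is continuous on $(0,\infty)$. If $c_0>0$, then $C(c_0)>0$.*

*(iii) If the familiar strategies pay only 0 or 1, then $I(\rho)=H(\rho\cdot\pi)-\sum_j\rho_jH(\pi_j)$.*

**Proof:** (i) The function $(u,w)\mapsto u\log(w/u)$ is concave. So $G$ is jointly concave, and $I$ is concave.

For $\delta\in(0,1)$ let $I_\delta$ be the supremum over those $a,b$ whose entries are at least $\delta/|F|$. It is the entropy of $\rho$ plus a supremum of linear functions with uniformly bounded coefficients, and hence it is continuous. Mixing $a$ and $b$ with the uniform distribution shows that $I+\log(1-\delta)\le I_\delta\le I$. Thus $I$ is continuous.

The choice $a=b=\rho$ gives $I\geq0$ on $\Delta^\circ(F)$, and therefore everywhere. Jensen's inequality gives $G\le\log\sum_j(a_j+b_j)=\log2$.

(ii) Monotonicity is clear. Since $I$ is concave and $c$ is affine, $C$ is concave, and so it is continuous on $(0,\infty)$. For small $u$ put
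$$a_j=\rho^0_j\big(1-u(\pi_j-\rho^0\cdot\pi)\big),\qquad b_j=\rho^0_j\big(1+u(\pi_j-\rho^0\cdot\pi)\big).$$
At $u=0$ the function $G(\rho^0,a,b)$ vanishes and has derivative $2\operatorname{Var}_{\rho^0}(\pi)$. If $c_0>0$ this derivative is positive, and so $C(c_0)\ge I(\rho^0)>0$.

(iii) Here $G=\sum_j\rho_j[(1-\pi_j)\log(a_j/\rho_j)+\pi_j\log(b_j/\rho_j)]$. By Gibbs' inequality the supremum is approached as $a$ and $b$ tend to the conditional distributions of the strategy given payoffs 0 and 1. (If one payoff has probability zero, the corresponding vector is irrelevant.) Substituting gives the formula.

Q.E.D.

The expression in (iii) is the mutual information between the strategy and the payoff. With binary payoffs, $C$ is therefore the capacity-cost function of the channel whose input is a familiar strategy and whose output is its payoff.

In this case $C$ is easy to compute. As $H$ is concave, it is best, for a given value of $\rho\cdot\pi$, to use only a best and a worst familiar strategy. If their means are $\pi^+>\pi^-$, then $C(y)$ is the maximum of
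$$H\big((1-w)\pi^++w\pi^-\big)-(1-w)H(\pi^+)-wH(\pi^-)\tag{1}$$
over $w\in[0,1]$ with $w(\pi^+-\pi^-)\le y$.

## 6 A Necessary Condition for Discovery

Let $\tau$ be the first period in which a rare strategy is played. The next result shows that, to first order, no rule can do better than betting.

**Proposition 2** *Fix an environment. For each $\varepsilon$ let an unbiased global rule with initial state $\sigma^\varepsilon$ be given.*

*(i) If $c_0=0$, then $\mathbb P(\tau\le T)\le T\varepsilon$ for all $T$.*

*(ii) Suppose that $c_0>0$, $\theta>0$ and $\limsup_{\varepsilon\to0}\mathbb P(\tau\le\theta\ell)\geq q>0$. Then $\theta\,C(\infty)\ge1$.*

*(iii) If, in addition to the hypotheses of (ii), the rules are absolutely expedient, then $\theta\,C(c_0/q)\ge1$.*

**Proof:** The argument has four steps.

*Step 1: A change of environment.* The distribution of $\tau$ does not depend on the payoff distributions of the rare strategies. Choose $k\in F$ with $\pi_k=\pi^+$. We may assume that $\mu_i=\mu_k$ for all $i\in R$.

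If $c_0=0$, all strategies now have the same mean. Unbiasedness gives $\mathbb Er(t)=\varepsilon$ for all $t$, and (i) follows. From here on let $c_0>0$.

For $\sigma\in\Delta(S)$ let $\bar\sigma\in\Delta(F)$ be obtained by transferring the probability of $R$ to $k$. Then $c(\bar\sigma)=\pi^+-\sigma\cdot\pi$.

*Step 2: Growth in one period.* Consider a history before period $t$, with mixed strategy $\sigma$ and local rule $L$. For $j\in S$ put
$$a_j=\frac{\sigma_jL(j,0)(R)}{r(t)},\qquad b_j=\frac{\sigma_jL(j,1)(R)}{r(t)} .$$
By Lemma 1(ii) these are probability vectors on $S$, and after the outcome $(j,x)$ we have
$$\frac{r(t+1)}{r(t)}=\frac{(1-x)a_j+xb_j}{\sigma_j} .$$
Thus every unbiased rule moves $r$ by a bet.

Fix $\delta\in(0,1)$, put $a'=(1-\delta)a+\delta\sigma$ and $b'=(1-\delta)b+\delta\sigma$, and define
$$U_t=\log\Big((1-\delta)\frac{r(t+1)}{r(t)}+\delta\Big)=\log\frac{(1-x)a'_j+xb'_j}{\sigma_j} .$$
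Then
$$\log\frac{r(t+1)}{r(t)}\le U_t-\log(1-\delta),\qquad\mathbb E_tU_t^2\le(\log\delta)^2+n,\qquad\mathbb E_tU_t\le I(\bar\sigma(t)).\tag{2}$$
The first inequality is immediate. The second holds because $\log\delta\le U_t\le-\log\sigma_j$ and $\sigma_j(\log\sigma_j)^2\le1$. For the third, recall that the strategies in $R\cup\{k\}$ have the same payoff distribution. Applying the log-sum inequality to their terms, for each $x$, gives $\mathbb E_tU_t\le G(\bar\sigma,\overline{a'},\overline{b'})$.

*Step 3: Discovery requires a high average information rate.* Let $T=\lfloor\theta\ell\rfloor$ and $\hat\rho=\frac1T\sum_{t=1}^T\bar\sigma(t)$. By (2) and Kolmogorov's inequality for martingales, the event
$$\max_{t\le T}\Big|\sum_{s\le t}(U_s-\mathbb E_sU_s)\Big|>\delta T$$
has probability tending to zero. The event that $\tau\le T$ and $r(\tau)<T^{-2}$ has probability at most $T\cdot T^{-2}$.

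Suppose that $\tau\le T$ and that neither event occurs. Sum (2) over $t<\tau$, and use that $I$ is non-negative and concave. This gives
$$-2\log T\le\log r(\tau)\le-\ell+T\,I(\hat\rho)+T\big(\delta-\log(1-\delta)\big).$$
Given $\eta>0$, let $A$ be the event that $I(\hat\rho)\ge1/\theta-\eta$. If $\delta$ is small enough, the last inequality implies $A$ for all small $\varepsilon$. Hence $\limsup\mathbb P(A)\ge q$. As $q>0$ and $\eta$ is arbitrary, (ii) follows.

*Step 4: Expediency limits the cost.* For an absolutely expedient rule, $\mathbb E\,c(\bar\sigma(t))$ decreases in $t$. So $\mathbb E\,c(\hat\rho)\le c(\bar\sigma(1))\le c_0$.

When $\mathbb P(A)>0$, put $\rho^A=\mathbb E[\hat\rho\mid A]$. Since $c$ is affine and non-negative, $c(\rho^A)\le c_0/\mathbb P(A)$. Since $I$ is concave, $I(\rho^A)\ge1/\theta-\eta$. Therefore
$$C\big(c_0/\mathbb P(A)\big)\ge1/\theta-\eta .$$
By Step 3 and Lemma 3(ii), $C(c_0/q)\ge1/\theta-\eta$. Letting $\eta\to0$ proves (iii).

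Q.E.D.

## 7 Rules Which Attain Capacity

Once the rare strategies have become reasonably likely, Cross' rule can finish the task. We first record the estimate which we need for this.

**Lemma 4** *Let $0<\kappa\le1$ and $0<\alpha\le\kappa/8$. Consider an adapted process with given $p(1)\in(0,1)$ and*
$$p(t+1)=p(t)+\alpha x_t\big(J_t-p(t)\big),$$
*where $x_t\in[0,1]$, $J_t\in\{0,1\}$, $\mathbb E_tJ_t=p(t)$ and $\mathbb E_t[x_t(J_t-p(t))]\ge\kappa\,p(t)(1-p(t))$. Then*
$$\mathbb E[1-p(t+1)]\le\Big(\frac{8\alpha}{\kappa}+e^{-\alpha\kappa t/2}\Big)\frac{1-p(1)}{p(1)} .$$

**Proof:** Put $\omega_t=1/p(t)-1$ and $\beta=4\alpha/\kappa\le\frac12$. Write $p=p(t)$ and $p(t+1)=p(1+u)$. Then $u\ge-\frac12$, $\mathbb E_tu\ge\alpha\kappa(1-p)$ and $\mathbb E_tu^2\le\alpha^2(1-p)/p$. From $1/(1+u)\le1-u+2u^2$ we get
$$\mathbb E_t\omega_{t+1}\le\omega_t\big(1-\alpha\kappa+2\alpha^2/p\big).$$
If $p\ge\beta$, the right hand side is at most $\omega_t(1-\alpha\kappa/2)$.

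Let $\zeta$ be the first date at which $p(t)<\beta$. The process $\omega$ stopped at $\zeta$ is a non-negative supermartingale, so $\mathbb P(\zeta<\infty)\le\omega_1\beta/(1-\beta)\le2\beta\omega_1$. Moreover $\mathbb E[\omega_{t+1}\mathbf 1\{\zeta>t\}]\le\omega_1e^{-\alpha\kappa t/2}$. The claim follows because $1-p(t+1)\le\min\{1,\omega_{t+1}\}$.

Q.E.D.

The lemma applies to the probability of $S^*$ under Cross' rule $L^\alpha$, with $\kappa$ the difference between the two highest distinct expected payoffs.

**Proposition 3** *(i) Let $q\in(0,1]$. For each $\varepsilon$ there is an absolutely expedient global rule with initial state $\sigma^\varepsilon$, not depending on the environment, such that in every environment with $c_0>0$, and for every $\theta>1/C(c_0/q)$,*
$$\liminf_{\varepsilon\to0}\ \inf_{t\ge\theta\ell}\ \mathbb P(\text{the strategy played in period }t\text{ is in }S^*)\ge q .$$
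*(ii) There are unbiased global rules, not depending on the environment, for which this limit is 1 whenever $c_0>0$ and $\theta>1/C(\infty)$.*

The rule first observes the familiar strategies. It then moves to a mixture which is suitable for betting, bets, and finally reverts to Cross' rule. Only the bet takes a time of order $\ell$.

If $q<1$, a coin toss precedes the bet. With probability $1-q$ the decision maker abandons the bet and may move to a mixture of almost no cost. This allows him to bet at a cost of almost $c_0/q$ otherwise.

**Proof:** We prove (i) in Steps 1 to 6, and (ii) in Step 7.

Let $N=\lceil\log\ell\rceil$. Every power of $N$ is negligible in comparison with every positive power of $\ell$. Let $\Gamma$ be the set of elements of $\Delta(F)$ whose entries are positive multiples of $1/N$. We use the maximum norm, and a prime denotes next period's value.

We take $\varepsilon$ so small that all entries of $\rho^0$ are at least $1/N$ and that the inequalities in Step 2 hold. This restriction does not involve the environment. For larger $\varepsilon$ we simply use $L^{1/2}$.

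*Step 1: The rule.*

**Stage A (observation).** Use $L^{\varepsilon/2}$ for $\lceil\sqrt\ell\,\rceil$ periods. For each $j\in F$ form the empirical distribution of its first $\lceil\ell^{1/4}\rceil$ payoffs. Let $\hat\pi$ and $\hat G$ be computed from these distributions. Choose $(\rho^+,\rho^-,a,b)\in\Gamma^4$ to maximise $\hat G(\rho^+,a,b)$ subject to
$$d\cdot\hat\pi\ge1/N,\qquad\text{where }d=q\rho^++(1-q)\rho^--\rho^0 .\tag{3}$$
Break ties in a fixed order, and put $d_j=0$ for $j\in R$. If there are too few observations, or if (3) cannot be met, go to Stage D. Otherwise go to Stage B.

**Stage B (adjustment).** Start a counter at $z=0$. After each outcome $(j,x)$ put
$$\xi=\frac{d_jx}{\sigma_j\sqrt\ell},\qquad z'=z+\xi,\qquad\sigma'=L^{\varepsilon/2}(j,x)+\xi d .$$
The stage *succeeds* as soon as $z\ge1$. If $z\le-N^{-3}$ occurs first, or if $\lceil\ell^{3/4}\rceil$ periods pass without success, go to Stage D.

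Upon success toss a coin. With probability $q$, add $(1-q)(\rho^+-\rho^-)$ to $\sigma$ and go to Stage C. Otherwise subtract $q(\rho^+-\rho^-)$ from $\sigma$ and go to Stage D.

**Stage C (betting).** Use the betting rule with parameters $(a,b,K)$, where $K=3\sqrt{Nr}$. Go to Stage D as soon as $r\ge\ell^{-1/4}$, or the sum of the values of $K$ used so far exceeds $N^{-3}$.

**Stage D (selection).** Use $L^\alpha$ with $\alpha=\ell^{-1/2}$ for ever.

*Step 2: The rule is well defined and absolutely expedient.* Stages A and D use Cross' rule. Stages A and B together last fewer than $\ell$ periods. Throughout them, with $z=0$ in Stage A,
$$\|\sigma-\rho^0-zd\|\le\varepsilon\ell\qquad\text{and}\qquad\varepsilon/2\le r\le\varepsilon\ell .\tag{4}$$

The familiar entries of $\rho^0$ and of $\rho^0+d$ are at least $1/N$. So while $-N^{-3}<z<1$ we have $\sigma_j\ge1/(2N)$ for $j\in F$, and $|\xi|\le2N/\sqrt\ell$. Hence Stage B keeps $\sigma$ in $\Delta^\circ(S)$. In any environment its local rule has
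$$g=\frac\varepsilon2\operatorname{Var}_\sigma(\pi)+\frac{(d\cdot\pi)^2}{\sqrt\ell},$$
and so it is absolutely expedient.

Upon success, $\|\sigma-\rho^0-d\|\le\varepsilon\ell+2N/\sqrt\ell=o(N^{-3})$. The coin toss therefore moves $\sigma$ to within $o(N^{-3})$ of $\rho^+$ or of $\rho^-$. It does not change the rare probabilities, and its expected effect is zero, as Remark 1 requires.

We claim that at the beginning of every period of Stage C
$$r<\ell^{-1/4},\qquad\|\rho-\rho^+\|\le2N^{-3},\qquad\rho_{\min}\ge1/(2N).\tag{5}$$
This is true in the first period, where even $\|\rho-\rho^+\|\le N^{-3}$. Whenever (5) holds, we have $\psi_j(x)\le2N$ and
$$r'\le2Nr+K\le2K\le6\sqrt N\,\ell^{-1/8}\le\tfrac12 .\tag{6}$$
Also $\sqrt{2r/\rho_{\min}}\le2\sqrt{Nr}<K$, so Lemma 2 applies. If a rare strategy is played, then $\rho'=\rho$. If $j\in F$ is played, then $\nu'=\nu$ and
$$\rho'=(1-\lambda)\rho+\lambda e_j,\qquad\text{where }\lambda=\frac{Kx}{2(1-r')}\le K .$$
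Thus $\rho$ moves by at most $K$ in each period. The stopping rule now gives (5) by induction.

All local rules are therefore absolutely expedient, and Remark 1 turns the construction into an absolutely expedient global rule.

For the remaining steps fix an environment with $c_0>0$, and choose constants with
$$1/\theta<1/\theta_1<\gamma<\gamma_1<C(c_0/q).$$

*Step 3: With probability tending to one, Stage A selects a quadruple which satisfies*
$$d\cdot\pi\ge1/(2N)\qquad\text{and}\qquad G(\rho^+,a,b)>\gamma_1 .\tag{7}$$

In each period of Stage A, each $j\in F$ is played with conditional probability at least $\rho^0_j/2$. So there are enough observations with probability tending to one. We may regard the successive payoffs of each strategy as an i.i.d. sequence drawn in advance.

On $\Gamma^3$, the function $G$ depends on $\mu_j$ only through $N^2$ integrals, whose integrands are bounded in absolute value by $\log N$. By Chebyshev's inequality, the probability that any of these integrals, or any mean, is misestimated by more than $1/(4N)$ is $O(N^4(\log N)^2\ell^{-1/4})$. Outside this event,
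$$|\hat G-G|\le1/(4N)\ \text{ on }\Gamma^3,\qquad|d\cdot\hat\pi-d\cdot\pi|\le1/(2N)\ \text{ for every candidate }d .\tag{8}$$

Since $C$ is continuous, there are $\tilde\rho\in\Delta(F)$ and $\tilde a,\tilde b\in\Delta^\circ(F)$ with $c(\tilde\rho)<c_0/q$ and $G(\tilde\rho,\tilde a,\tilde b)>\gamma_1$. Let $k$ be a best familiar strategy. Then
$$\big(q\tilde\rho+(1-q)e_k-\rho^0\big)\cdot\pi=c_0-q\,c(\tilde\rho)>0 .$$
Take points of $\Gamma^4$ which converge to $(\tilde\rho,e_k,\tilde a,\tilde b)$ as $N\to\infty$. Under (8) they satisfy (3) for small $\varepsilon$, and their values of $\hat G$ converge to $G(\tilde\rho,\tilde a,\tilde b)$. The selected quadruple does at least as well. A second use of (8) gives (7).

*Step 4: Given (7), Stage B succeeds with probability tending to one.* In this stage $\mathbb E_t\xi=d\cdot\pi/\sqrt\ell\ge1/(2N\sqrt\ell)$. The martingale $\sum(\xi-\mathbb E_t\xi)$, stopped at the end of the stage, has variance $O(N^2\ell^{-1/4})$. By Kolmogorov's inequality its absolute value stays below $N^{-3}$ with probability $1-O(N^8\ell^{-1/4})$.

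In that event $z$ never falls to $-N^{-3}$. If the stage ran for $\lceil\ell^{3/4}\rceil$ periods, $z$ would be at least $\ell^{1/4}/(2N)-N^{-3}>1$. So the stage succeeds.

*Step 5: Given (7) and given that Stage C is entered, with probability tending to one it lasts at most $\lceil\theta_1\ell\rceil$ periods, no rare strategy is played in it, and it ends with $r\ge\ell^{-1/4}$.*

Let $W=\log\big((1-K)\psi_j(x)\big)$. Then $r'\ge re^W$ and $|W|\le\log(2N)$. Moreover,
$$\mathbb E_tW=\log(1-K)+(1-r)\,G(\rho,a,b).$$
On the segment between $\rho$ and $\rho^+$, the partial derivatives of $G(\cdot,a,b)$ are bounded in absolute value by $1+\log(2N)$. So (5), (6) and (7) imply that, for small $\varepsilon$,
$$\mathbb E_tW\ge\gamma\quad\text{throughout Stage C.}\tag{9}$$

Suppose that the stage lasts more than $\lceil\theta_1\ell\rceil$ periods. It begins with $r\ge\varepsilon/2$, so the first $\lceil\theta_1\ell\rceil$ values of $W$ sum to at most $\ell+\log2$. Their conditional means sum to at least $\gamma\theta_1\ell$, and $\gamma\theta_1>1$. By Chebyshev's inequality for the stopped martingale, this has probability $O((\log2N)^2/\ell)$.

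Next, (9) and Jensen's inequality give
$$\mathbb E_t\sqrt{r'}-\sqrt r\ge(e^{\gamma/2}-1)\sqrt r\ge\tfrac\gamma2\sqrt r .$$
By (6), $\sqrt{r'}\le\ell^{-1/20}$ throughout the stage if $\varepsilon$ is small. Summing over the periods of the stage and taking expectations, we find
$$\mathbb E\sum_{\text{Stage C}}\sqrt r\le\frac2\gamma\,\ell^{-1/20}.$$
Hence $\mathbb E\sum K=o(N^{-3})$. By Markov's inequality, the limit on $\sum K$ is exceeded with probability tending to zero. The probability that a rare strategy is played in the stage is at most $\mathbb E\sum r\le\mathbb E\sum\sqrt r$, which also tends to zero.

*Step 6: Conclusion of (i).* By (4), a rare strategy is played in Stage A or B with probability at most $\varepsilon\ell^2$. As long as none is played, $\nu=\nu^0$.

Steps 3 to 5 therefore show that, with probability at least $q-o(1)$, Stage D begins by period $\theta_1\ell+O(\ell^{3/4})$ in a state in which each rare strategy $i$ has probability at least $\nu^0_i\ell^{-1/4}$. By (5) and (6), each familiar strategy then has probability at least $1/(8N)$. The odds against $S^*$ are thus $O(\ell^{1/4})$.

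In this event, at least $\ell^{3/4}$ periods of Stage D precede any period $t\ge\theta\ell$. By Lemma 4, the conditional probability of playing outside $S^*$ in period $t$ is at most
$$\Big(\frac{8}{\kappa\sqrt\ell}+e^{-\kappa\ell^{1/4}/2}\Big)\,O(\ell^{1/4}).$$
This tends to zero, uniformly in $t\geq\theta\ell$.

*Step 7: Unbiased rules.* Take $q=1$. Replace the constraint (3) by $|d\cdot\hat\pi|\ge1/N$, and multiply $\xi$ by the sign of $d\cdot\hat\pi$. The local rules in Stage B are unbiased by Lemma 1(ii).

In Step 3 we may now take any $\gamma_1<C(\infty)$. Indeed, $I$ is continuous and $\pi$ is not constant on $F$, so there is a $\tilde\rho$ with $I(\tilde\rho)>\gamma_1$ and $\tilde\rho\cdot\pi\ne\rho^0\cdot\pi$. The first inequality in (7) becomes $\operatorname{sign}(d\cdot\hat\pi)\,d\cdot\pi\ge1/(2N)$, which is what Step 4 needs. The rest of the proof is unchanged.

Q.E.D.

We can now state the discovery times for all three properties.

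**Corollary 1** *Let $S^*\subseteq R$ and $q\in(0,1)$. If $c_0>0$, then*
$$\lim_{\varepsilon\to0}\frac{T_{\rm unb}(\varepsilon,q)}{\log(1/\varepsilon)}=\frac1{C(\infty)},\qquad\lim_{\varepsilon\to0}\frac{T_{\rm exp}(\varepsilon,q)}{\log(1/\varepsilon)}=\frac1{C(c_0/q)},\qquad T_{\rm mon}(\varepsilon,q)\ge\frac q\varepsilon .$$
*If $c_0=0$, all three times are at least $q/\varepsilon$.*

**Proof:** No strategy in $S^*$ is played before period $\tau$. The lower bounds therefore follow from Propositions 1 and 2. If $\theta>1/C(c_0/q)$, then by continuity $\theta>1/C(c_0/q_1)$ for some $q_1\in(q,1)$. Proposition 3(i), applied with $q_1$, gives $T_{\rm exp}\le\lceil\theta\ell\rceil$ for small $\varepsilon$. The upper bound for $T_{\rm unb}$ follows from Proposition 3(ii).

Q.E.D.

As an application, suppose that strategy 1 pays 1 with probability $\frac12$ and 0 otherwise, that strategy 2 always pays 0, and that a rare third strategy is better than both. Let $w$ be the initial relative weight on the useless strategy 2, and let $q$ be close to 1. By (1), the relevant capacity is close to
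$$H\big((1-w)/2\big)-(1-w)\log2$$
for $w\le0.4$, and it is constant for larger $w$. The discovery time is about $4.5\log(1/\varepsilon)$ if $w\geq0.4$, and about $145\log(1/\varepsilon)$ if $w=0.01$. A decision maker who has nearly given up the useless strategy needs over thirty times as long to find the best one.

## 8 Large Strategy Sets

So far small probabilities have reflected habits. They are unavoidable when strategies combine many attributes, because most strategies must then be unlikely. We now drop the partition into $F$ and $R$ and consider such a problem.

Let $S=\{0,1\}^m$. For $w\in S$ let $E_w$ be the following environment. Strategy $s$ pays 1 with probability $\pi^w(s)$, the fraction of attributes in which $s$ agrees with $w$, and it pays 0 otherwise. Uniform random choice earns $\frac12$, and the best strategy earns 1.

**Proposition 4** *(i) For every monotone global rule, with any initial state, the expected payoff in period $T$, averaged over the environments $E_w$, is at most*
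$$\frac12+\sqrt{\frac{\log T}{2m}} .$$
*(ii) For every $\delta\in(0,1)$ there is an absolutely expedient global rule with uniform initial state whose expected payoff, in every $E_w$, is at least $1-\delta$ once $(32m^2/\delta)\log(2/\delta)$ periods have passed.*

**Proof:** (i) Let $s(T)$ be the strategy played in period $T$. By Proposition 1, $\mathbb P(s(T)=s)\le T\sigma_s(1)$ in every environment. Let $w$ be uniformly distributed. For fixed $s$, the number $\pi^w(s)$ is then the average of $m$ fair coin tosses. So for every $\lambda>0$,
$$\mathbb E\,e^{\lambda(\pi^w(s(T))-1/2)}\le T\sum_s\sigma_s(1)\,\mathbb E\,e^{\lambda(\pi^w(s)-1/2)}\le Te^{\lambda^2/(8m)} .$$
By Jensen's inequality the expected payoff is at most $\frac12+(\log T)/\lambda+\lambda/(8m)$. Taking the infimum over $\lambda$ gives the bound.

(ii) Let $\alpha=\delta/(16m)$. The decision maker chooses the attributes independently, so that $\sigma=\bigotimes_k\sigma^k$, and he uses
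$$L(s,x)=(1-x)\,\sigma+x\bigotimes_{k=1}^m\big((1-\alpha)\sigma^k+\alpha e_{s_k}\big).$$
For $x\in\{0,1\}$ this applies Cross' rule to each attribute separately, and the new state is again a product. If any other payoff ever occurs, he uses $L^{1/2}$ from the next period on.

Consider an arbitrary environment. A draw from $L(s,1)$ copies each attribute of $s$ independently with probability $\alpha$, and redraws the others. Conditioning on the set $B$ of copied attributes, we obtain
$$g=\sum_{B\subseteq\{1,\dots,m\}}\alpha^{|B|}(1-\alpha)^{m-|B|}\operatorname{Var}_\sigma\big(\mathbb E_\sigma[\pi\mid s_k,\ k\in B]\big)\ge\alpha^m\operatorname{Var}_\sigma(\pi).$$
So the rule is absolutely expedient.

In $E_w$ let $J_t$ indicate that attribute $k$ agrees with $w$ in period $t$, and let $p(t)=\mathbb E_tJ_t$. Since the attributes are conditionally independent, $\mathbb E_t[x_t(J_t-p(t))]=p(t)(1-p(t))/m$. Lemma 4, with $\kappa=1/m$ and $p(1)=\frac12$, gives
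$$\mathbb E[1-p(t+1)]\le\delta/2+e^{-\delta t/(32m^2)} .$$
Averaging over the attributes completes the proof.

Q.E.D.

To reach an expected payoff of $\frac34$ in all these environments, a monotone rule thus needs at least $e^{m/8}$ periods. An absolutely expedient rule needs only $O(m^2)$.

## 9 Related Literature

Absolute expediency was introduced by Lakshmivarahan and Thathachar (1973). The work closest to ours is BMS, from whom we take the framework, Lemma 1, and the insight that similarity is compatible with absolute expediency. Oyarzun (2014) characterises all absolutely expedient local rules by writing $g$ as a quadratic form, and our Lemma 2 is a calculation with such a form. These papers show which rules have the two properties. To our knowledge, the time needed for discovery has not previously been determined for either class.

Long run convergence of expedient rules with small or shrinking steps is studied by Norman (1968) and, more generally, by Oyarzun and Ruf (2014). Lemma 4 is an estimate of this familiar kind. Denisov and Walton (2020) use the reciprocal of the best strategy's probability in much the same way. They prove regret bounds for a rule called SAMBA, and Zimmert and Marinov (2024) do so for a rule called LB-Prod. Both rules are unbiased and have the property in Lemma 1(iii). The proof of Proposition 1 therefore applies to them, whatever their step sizes.

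Sensitivity to initial probabilities is also a concern in the literature on policy gradient methods. Mei et al. (2020) show that softmax policy gradient can be slow to leave a poor initial state. Mei and Osband (2026) obtain escape times which are logarithmic in an initial probability ratio for a modified gradient method. Those results concern particular algorithms. Mousavi-Hosseini and Erdogdu (2026) give lower bounds, in a model of sequence prediction, in terms of the initial likelihood of correct responses. In our model the obstacle is the requirement of improvement itself. Our lower bounds apply even to a decision maker who has correctly guessed the environment, and Proposition 3 matches the constant in Proposition 2.

The idea that mutual information is the growth rate of a stake at fair odds is due to Kelly (1956). Channel capacity is due to Shannon (1948). Capacity under a cost constraint, and the expression of mutual information as a maximum over guesses of the input given the output, can be found in Blahut (1972). Our rate $I$ restricts these guesses to be affine in the payoff. The replacement of $c_0$ by $c_0/q$ has a counterpart in coding under an average power constraint, where the sender gives up on some messages to save power for the others; see Yang et al. (2015). What we add is that unbiasedness forces the probability of a strategy to move like Kelly's stake, that expediency supplies the cost constraint, and that, to first order, it imposes no other restriction on discovery.

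Finally, the rule in Proposition 4(ii) is not new. For binary payoffs it is a team of learning automata with a common payoff, whose step-by-step improvement was established by Narendra and Wheeler (1983). The new part of Proposition 4 is that no monotone rule comes close to it.

## 10 Conclusion

Absolute expediency and monotonicity coincide when there are two strategies, but in general they differ exponentially in the time which they allow for discovery. A monotone learner has to wait until he plays a rare strategy by chance. An absolutely expedient learner can use differences among his familiar strategies to bring rare ones into play, at a rate given by the capacity of his environment.

Our formula is asymptotic, and the rules which attain it were designed for the proof rather than as descriptions of behaviour. We have not determined whether a rule whose only memory is its current mixed strategy can attain capacity in all environments. Nor have we treated initial probabilities of several different orders of magnitude, where one discovery can change the capacity available for the next.

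For experimental work, Proposition 1 offers a test which needs no functional form. In a stationary environment, any population of monotone learners must have a non-increasing expected number of first trials of each strategy per period.

## References

[1] Blahut, Richard, Computation of Channel Capacity and Rate-Distortion Functions, *IEEE Transactions on Information Theory* 18 (1972), 460-473.

[2] Börgers, Tilman, Antonio J. Morales and Rajiv Sarin, Expedient and Monotone Learning Rules, mimeo., July 2001. Revised version in *Econometrica* 72 (2004), 383-405. Results are cited by their numbers in the 2001 version.

[3] Cross, John, A Stochastic Learning Model of Economic Behavior, *Quarterly Journal of Economics* 87 (1973), 239-266.

[4] Denisov, Denis, and Neil Walton, Regret Analysis of a Markov Policy Gradient Algorithm for Multi-arm Bandits, arXiv:2007.10229, 2020.

[5] Kelly, John, A New Interpretation of Information Rate, *Bell System Technical Journal* 35 (1956), 917-926.

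[6] Lakshmivarahan, S., and Mandayam Thathachar, Absolutely Expedient Learning Algorithms for Stochastic Automata, *IEEE Transactions on Systems, Man and Cybernetics* 3 (1973), 281-286.

[7] Mei, Jincheng, and Ian Osband, Delightful Gradients Accelerate Corner Escape, arXiv:2605.11908, 2026.

[8] Mei, Jincheng, Chenjun Xiao, Bo Dai, Lihong Li, Csaba Szepesvári and Dale Schuurmans, Escaping the Gravitational Pull of Softmax, *Advances in Neural Information Processing Systems* 33 (2020).

[9] Mousavi-Hosseini, Alireza, and Murat A. Erdogdu, Post-Training with Policy Gradients: Optimality and the Base Model Barrier, arXiv:2603.06957, 2026.

[10] Narendra, Kumpati, and Richard Wheeler, An N-Player Sequential Stochastic Game with Identical Payoffs, *IEEE Transactions on Systems, Man and Cybernetics* 13 (1983), 1154-1158.

[11] Norman, M. Frank, On the Linear Model with Two Absorbing Barriers, *Journal of Mathematical Psychology* 5 (1968), 225-241.

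[12] Oyarzun, Carlos, A Note on Absolutely Expedient Learning Rules, *Journal of Economic Theory* 153 (2014), 213-223.

[13] Oyarzun, Carlos, and Johannes Ruf, Convergence in Models with Bounded Expected Relative Hazard Rates, *Journal of Economic Theory* 154 (2014), 229-244.

[14] Shannon, Claude, A Mathematical Theory of Communication, *Bell System Technical Journal* 27 (1948), 379-423 and 623-656.

[15] Yang, Wei, Giuseppe Caire, Giuseppe Durisi and Yury Polyanskiy, Optimum Power Control at Finite Blocklength, *IEEE Transactions on Information Theory* 61 (2015), 4598-4615.

[16] Zimmert, Julian, and Teodor V. Marinov, Incentive-compatible Bandits: Importance Weighting No More, arXiv:2405.06480, 2024.
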